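# When Is a Bayesian Network Model under Selection Regular?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorical Bayesian network (BN) model under selection can satisfy equality constraints that follow neither from conditional independence nor from factorisation. The analogous constraints created by hidden variables define a smooth model, the nested Markov model. We ask whether those created by selection ever do, and show that they never do. For every graph and all state spaces, there is a positive, faithful distribution at which all of them are singular at once. Hence no smooth model containing the model under selection has lower dimension than the one given by factorisation alone. We also show that a BN model under selection is closed only if it is an ordinary BN model. Selection and marginalisation therefore produce the same model only when neither is needed. Graphical criteria are given for closedness and, when no two selection nodes share a parent, for smoothness.

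## 1. Introduction

Many samples reach the analyst through a filter that depends on the variables under study. If the population follows a Bayesian network (BN) model, the filter can be represented by *selection variables*, on whose values the data are conditioned. Selection destroys some of the conditional independences (CIs) of the population, but it may leave traces of them.

**Example 1.** A case–control study records a disease and three binary risk factors that are independent in the population. The population has 11 parameters, and the ratio of cases to controls adds one. The observed table has 15 degrees of freedom, so it satisfies at least three equality constraints, although it need satisfy no CI.

Suppose that each factor has prevalence $1/2$, and that a person with $r$ factors has risk $(2^{r+1}-1)/19$. Giving every diseased person weight 20 multiplies the weight of those with $r$ factors by $2^{r+1}$. In the reweighted population the factors are again independent, now with prevalence $2/3$. The study cannot tell the two populations apart, and perturbing either one traces out a branch of the model. The two branches cross, and their tangent directions span all 15 dimensions. Every equality constraint therefore has zero gradient at this point.

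Lauritzen (1999) showed that selection can generate any hierarchical model. Evans and Didelez (2015) used population independences to recover a distribution from one of its conditionals, up to finitely many alternatives. Armen and Evans (2018) showed that only the ancestors of the selection variables are affected, and that their distribution lies in a *selection hierarchical model*. They also computed a constraint that goes beyond this factorisation, and proposed using such constraints for structure learning. Carey et al. (2025) characterised interventional equivalence under selection and confounding, and noted that the non-CI constraints are much less well understood than the CIs.

The precedent for this programme is the theory of hidden variables. When their state spaces are unrestricted, the equality constraints on the observed margin define the nested Markov model (Evans, 2018), which is smooth (Evans and Richardson, 2019). Smoothness is what justifies the usual $\chi^2$ tests and model-selection criteria (Haughton, 1988; Drton, 2009). Armen and Evans point out that their reductions for selection are dual to those for marginalisation, so one might expect a smooth model here too.

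In this work, we ask which BN models under selection are smooth, and which are closed. Theorem 1 shows that the crossing in Example 1 occurs for every graph with an equality constraint beyond factorisation, even if faithfulness is assumed. Theorem 2 gives graphical criteria for smoothness. Theorem 3 shows that a model under selection is an ordinary BN model exactly when it is closed. It is a counterpart of the theorem of Evans (2023) that a marginal model is an ordinary BN model exactly when it has no nontrivial inequality constraints.

Two other lines of work are close. Geiger et al. (2001) showed that hidden variables with fixed state spaces can give non-smooth models. Wettig et al. (2003) and Roos et al. (2005) gave a graphical condition under which a BN classifier is a logistic regression model; our Definition 2 extends their condition. Proofs are deferred to the appendix.

## 2. Background

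We follow the notation of Armen and Evans (2018). Let $\mathcal G$ be a directed acyclic graph (DAG) over observed variables $\mathbf O$ and selection variables $\mathbf S$. Each variable $X$ has states $0,\dots,n_X-1$, where $n_X\ge2$, and lowercase letters denote values. Parents, children and ancestors are denoted by $\mathbf{PA}$, $\mathbf{CH}$ and $\mathbf{AN}$. Every node is its own ancestor, and $\mathbf{FA}(X)=\{X\}\cup\mathbf{PA}(X)$ is the *family* of $X$. Selection nodes may be taken to have no children (Armen and Evans, 2018, Lemma 3). We write $\mathbf V=\mathbf{AN}(\mathbf S)\cap\mathbf O$ and assume that $\mathbf V\neq\emptyset$.

A *kernel* for $X$ is a conditional distribution $q_X(x\mid\mathbf{pa}(X))$. The *BN model under selection*, $\mathbf M=\mathbf{BNM}(\mathcal G)[^{\mathbf S=\hat{\mathbf s}}$, consists of the distributions

$$
p(\mathbf o)\propto\prod_{X\in\mathbf O}q_X(x\mid\mathbf{pa}(X))\prod_{S\in\mathbf S}\phi_S(\mathbf{pa}(S)),\tag{1}
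$$

where the $q_X$ are kernels and the $\phi_S$ are nonnegative functions. The product of the kernels is the *population* distribution. A *marginal model* is the set of margins over $\mathbf O$ of a BN model that has additional hidden categorical variables and no selection.

Let $\mathbf F$ be a class of pairwise incomparable sets of variables. The *hierarchical model* $\mathbf{HM}(\mathbf F)$ consists of the normalised products of nonnegative functions of the members of $\mathbf F$. The class is *decomposable* if it satisfies the following equivalent conditions (Beeri et al., 1983).

- The graph joining variables that share a member is chordal, and each of its complete sets lies in a member.
- All variables can be removed by repeatedly deleting a variable that lies in only one member and discarding non-maximal members.

A decomposable hierarchical model is a BN model (Lauritzen, 1996).

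For a model $\mathbf N$, let $\mathbf N^+$ be the set of its strictly positive distributions. A set of positive distributions is *smooth* if it is an embedded $C^1$ submanifold of the open simplex. The *tangent cone* of $\mathbf N$ at $P$ is the set of limits of $(P_i-P)/\varepsilon_i$ with $P_i\in\mathbf N$ and $\varepsilon_i\downarrow0$. Dimensions of $\mathbf M^+$ and similar sets are dimensions of semialgebraic sets.

A distribution $P\in\mathbf M$ is *faithful* if $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C$ holds in $P$ only when $\mathbf C\cup\mathbf S$ d-separates $\mathbf X$ and $\mathbf Y$ in $\mathcal G$. A *maximum-likelihood estimate* (MLE) for a distribution $U$, such as the empirical distribution of a sample, is a maximiser of $\prod_{\mathbf o}p(\mathbf o)^{u(\mathbf o)}$ over the model.

## 3. Results

We first collect in one model the constraints that are already understood.

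**Definition 1 (Factorisation model).** The *factorisation model* $\mathbf{FM}$ of $\mathcal G$ consists of the distributions of the form (1) in which, for each $X\in\mathbf V$, the kernel $q_X$ is replaced by an arbitrary nonnegative function $\psi_X$ of $\mathbf{FA}(X)$.

Let $\mathbf F$ be the class of maximal sets among the $\mathbf{FA}(X)$, $X\in\mathbf V$, and the $\mathbf{PA}(S)$, $S\in\mathbf S$. A distribution is in $\mathbf{FM}$ when its margin over $\mathbf V$ is in the selection hierarchical model $\mathbf{HM}(\mathbf F)$ and the other variables follow a conditional BN model. The inclusion $\mathbf M\subseteq\mathbf{FM}$ thus combines Lemma 2 and Theorem 1 of Armen and Evans (2018). The set $\mathbf{FM}^+$ is the product of a log-linear model and a set of positive kernels. It is smooth, connected, and closed in the open simplex.

We call a constraint on $\mathbf M$ *residual* if it does not hold throughout $\mathbf{FM}$. Residual polynomial equality constraints exist exactly when $\dim\mathbf M^+<\dim\mathbf{FM}^+$. The main theorem says that they all degenerate at a common point.

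**Theorem 1.** *Let $\mathcal G$ and the state spaces be arbitrary, and let $k=\min_{X\in\mathbf V}n_X$. Arbitrarily close to the uniform distribution there is a faithful $P^*\in\mathbf M^+$ with the following properties.*

1. *The tangent cone of $\mathbf M$ at $P^*$ contains two linear spaces whose sum is the tangent space of $\mathbf{FM}^+$ at $P^*$.*
2. *If $f$ is a $C^\infty$ function near $P^*$ that vanishes on $\mathbf M$, then all derivatives of order less than $k$ of the restriction of $f$ to $\mathbf{FM}^+$ vanish at $P^*$.*

It follows that the factorisation model is the best smooth approximation to $\mathbf M$ from outside.

**Corollary 1.** *Every smooth model that contains the faithful members of $\mathbf M^+$ has dimension at least $\dim\mathbf{FM}^+$. Every smooth model between $\mathbf M^+$ and $\mathbf{FM}^+$ is open in $\mathbf{FM}^+$, and it equals $\mathbf{FM}^+$ if it is closed in the open simplex.*

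Thus not even one residual equality constraint can be added to $\mathbf{FM}$ without losing smoothness.

**Example 2.** Let $O_1\to O_2\to O_3$, let all three be parents of $O_4$, and let $O_4\to S$. Here $\mathbf{FM}$ is saturated. For binary variables, Armen and Evans (2018, Example 6) found a constraint of degree 8, the resultant of two quadratics in the unknown population distribution of $O_4$. Its gradient vanishes at the $P^*$ constructed below, where the quadratics have both roots in common. If every variable has at least $k$ states, every polynomial constraint of this graph vanishes to order at least $k$ at one faithful distribution.

The singularity also affects estimation.

**Corollary 2.** *If $\dim\mathbf M^+<\dim\mathbf{FM}^+$, then there are positive distributions arbitrarily close to $P^*$ that have more than one MLE in the closure of $\mathbf M$.*

The next definition identifies the graphs with no residual constraints of any kind.

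**Definition 2 (Perfect under selection).** A *head* of a set $\mathbf A$ is a variable $X\in\mathbf A$ with $\mathbf A\subseteq\mathbf{FA}(X)$. The DAG $\mathcal G$ is *perfect under selection* if, for every $Z\in\mathbf V$, the set $\mathbf{PA}(Z)$ is empty, has a head, or is contained in $\mathbf{PA}(S)$ for some $S\in\mathbf S$.

For a single selection node whose parents are all the observed variables but one, this is the condition of Wettig et al. (2003). The reverse direction of the following lemma adapts their normalisation argument.

**Lemma 1.** *For any state spaces, $\mathbf M=\mathbf{FM}$ if and only if $\mathcal G$ is perfect under selection.*

The same condition governs smoothness. The second part of the next theorem covers every graph with a single selection node, including those whose residual constraints are all inequalities.

**Theorem 2.** *$\mathbf M^+$ is smooth for every choice of state spaces if and only if $\mathcal G$ is perfect under selection. If no two selection nodes share a parent, the following are equivalent for any fixed state spaces.*

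1. *$\mathcal G$ is perfect under selection.*
2. *$\mathbf M^+$ is smooth.*
3. *$\mathbf M^+$ is closed in the open simplex.*
4. *Every sample with no empty cell has an MLE in $\mathbf M$.*

The assumption about shared parents cannot be dropped.

**Example 3.** Let $X\to Z\leftarrow Y$ be binary, with $\mathbf{PA}(S_1)=\{X,Z\}$ and $\mathbf{PA}(S_2)=\{Y,Z\}$. This DAG is not perfect under selection. Reweight any positive $P$ by $(1[x=z]+\varepsilon)\beta(y,z)$, with $\varepsilon>0$ small. The covariance of $X$ and $Y$ is then positive for $\beta=1[y=z]+\varepsilon$ and negative for $\beta=1[y\ne z]+\varepsilon$. Some intermediate $\beta$ makes them independent, so $P\in\mathbf M$. Hence $\mathbf M^+$ is the whole open simplex.

Finally, closedness can be decided for all graphs and all state spaces.

**Theorem 3.** *For any $\mathcal G$ and any state spaces, the following are equivalent.*

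1. *$\mathbf M$ is the BN model of a DAG over $\mathbf O$.*
2. *$\mathbf M$ is a marginal model.*
3. *$\mathbf M$ is closed.*
4. *Every sample has an MLE in $\mathbf M$.*
5. *$\mathcal G$ is perfect under selection and $\mathbf F$ is decomposable.*

*If no two selection nodes share a parent, these conditions hold as soon as $\mathbf M^+=\mathbf N^+$ for some marginal model $\mathbf N$.*

**Example 4.** The model of $O_2\to S\leftarrow O_3$ is an ordinary BN model. Adding a common parent $O_1$ of $O_2$ and $O_3$ gives Example 3 of Armen and Evans (2018). By Lemma 1 this is exactly the model of no three-way interaction, whose positive part is smooth but which is not closed. The models of Examples 1 and 2 are neither smooth nor closed, whatever the state spaces.

## 4. Conclusion and future work

The duality between marginalisation and selection does not extend to regularity. The equality constraints that selection imposes beyond factorisation are all singular at a common faithful distribution, and they make the MLE non-unique nearby. A smooth model can use the factorisation constraints but no further equalities. A model under selection is closed only when it is an ordinary BN model.

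One case of the smoothness question is left open. When selection nodes share parents and the state spaces are fixed, Corollary 1 shows that a smooth $\mathbf M^+$ is open in $\mathbf{FM}^+$. We do not know whether it must equal $\mathbf{FM}^+$, as it does in Example 3. Another task is to design tests of the residual constraints that remain valid at the singular points.

## Appendix – proofs

Both $\mathbf M$ and $\mathbf{FM}$ arise from the corresponding models for the induced subgraph $\mathcal G_{\mathbf V\cup\mathbf S}$ by multiplying with arbitrary kernels for $\mathbf O\setminus\mathbf V$. This does not change the difference of their dimensions. Moreover, a distribution over $\mathbf V$ lies in the model for the subgraph, or in its closure, exactly when its product with uniform kernels does so for $\mathcal G$. We use these facts whenever we assume that $\mathbf O=\mathbf V$.

**Proof of Theorem 1.**

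*Construction.* Take a real parameter $s_{WX}$ for each edge $W\to X$ of $\mathcal G$, and one more parameter $t$. In reverse topological order, define

$$
\lambda_S=t\quad(S\in\mathbf S),\qquad \lambda_W=\sum_{X\in\mathbf{CH}(W)}s_{WX}\lambda_X\quad(W\in\mathbf O).
$$

Then $\lambda_W=0$ for $W\in\mathbf O\setminus\mathbf V$. If all parameters are positive, $\lambda_W>0$ for $W\in\mathbf V$. For $X\in\mathbf O$ and $1\le j<n_X$, put

$$
u_X^j=\frac1{n_X}+\sum_{W\in\mathbf{PA}(X)}s_{WX}1[w=j],\qquad
q_X(j\mid\mathbf{pa}(X))=\frac{e^{\lambda_Xu_X^j}-1}{e^{\lambda_X}-1}.
$$

The ratio is read as $u_X^j$ when $\lambda_X=0$, and state 0 receives the remaining probability. Put $\phi_S=\frac12+\sum_{W\in\mathbf{PA}(S)}s_{WS}1[w=1]$.

On a small ball around $(s,t)=0$, all these quantities are positive and analytic. Equation (1) then defines an analytic family $P_{s,t}\in\mathbf M^+$, with $P_{0,0}$ uniform. We show that properties 1 and 2 hold whenever all parameters are positive, and that almost every member of the family is faithful.

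*Properties 1 and 2.* Fix positive $(s,t)$ and let $P^*=P_{s,t}$. For $X\in\mathbf V$, define functions of $\mathbf{FA}(X)$ by

$$
g_X^0=1,\qquad g_X^j=\exp\{\lambda_X(1[x=j]-u_X^j)\}\quad(1\le j<k).
$$

Since $1+(e^{\lambda_X}-1)q_X(j\mid\mathbf{pa}(X))=e^{\lambda_Xu_X^j}$, we have

$$
\sum_xq_X(x\mid\mathbf{pa}(X))\,g_X^j(x,\mathbf{pa}(X))=1\qquad(0\le j<k).\tag{2}
$$

For $j\ge1$, the recursion for $\lambda$ gives

$$
\prod_{X\in\mathbf V}g_X^j\ \propto\ \prod_{S\in\mathbf S}\exp\Big\{t\sum_{W\in\mathbf{PA}(S)}s_{WS}1[w=j]\Big\}.\tag{3}
$$

Let $\Theta$ be the set of all choices of positive functions $\psi_X$ for $X\in\mathbf V$, positive functions $\phi_S$, and positive kernels for $\mathbf O\setminus\mathbf V$. It is an open subset of an affine space. The normalised product $\Psi:\Theta\to\mathbf{FM}^+$ is a submersion, because the map onto the log-linear part is linear and surjective in logarithmic coordinates. Let $\theta^*\in\Theta$ be the point constructed above, with $\psi_X=q_X$.

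For $0\le j<k$, $X\in\mathbf V$ and each value of $\mathbf{PA}(X)$, define an affine function on $\Theta$ by

$$
y_{j,X,\mathbf{pa}(X)}=\sum_x\psi_X(x,\mathbf{pa}(X))\,g_X^j(x,\mathbf{pa}(X))-1.
$$

Let $\Lambda_j\subseteq\Theta$ be the set where all the functions with first index $j$ vanish. By (2), $\theta^*\in\Lambda_j$. On $\Lambda_j$ the functions $\psi_Xg_X^j$ are kernels, and by (3) the reciprocal of $\prod_Xg_X^j$ can be absorbed into the $\phi_S$. Hence $\Psi(\Lambda_j)\subseteq\mathbf M$.

The functions $y$ have linearly independent gradients. Indeed, different pairs $(X,\mathbf{pa}(X))$ involve different coordinates of $\Theta$. For a fixed pair, the gradients are positive multiples of the vectors $1$ and $1+(e^{\lambda_X}-1)1[x=j]$, $1\le j<k$. These are independent because $\lambda_X>0$ and $n_X\ge k$.

The $y$ therefore extend to an affine coordinate system centred at $\theta^*$. In this system, $\Lambda_0,\dots,\Lambda_{k-1}$ are defined by the vanishing of $k$ disjoint groups of coordinates. In particular, the directions of $\Lambda_0$ and $\Lambda_1$ span the tangent space of $\Theta$. Their images under $d\Psi$ lie in the tangent cone of $\mathbf M$, which proves property 1.

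If $f$ vanishes on $\mathbf M$, then $f\circ\Psi$ vanishes on every $\Lambda_j$ near $\theta^*$. Each monomial of its Taylor series must then contain a coordinate from each group, and so has degree at least $k$. Composing with a local section of $\Psi$ through $\theta^*$ proves property 2.

*Faithfulness.* We follow the strategy of Meek (1995), within the family $P_{s,t}$. It suffices to treat single variables $X$ and $Y$ that are d-connected given $\mathbf C\cup\mathbf S$. Consider the covariance of $1[X=1]$ and $1[Y=1]$ under $P_{s,t}$, given that every variable in $\mathbf C$ equals 1. It is analytic in $(s,t)$, and we show that it is not identically zero.

Choose a d-connecting path and, from each collider on it, a shortest directed path to $\mathbf C\cup\mathbf S$. Make the choice so that the total length of the directed paths is least. The directed paths are then disjoint, and meet the main path only where they start. Otherwise, rerouting the main path along them to a first meeting point would reduce the total length. The union of all these paths is thus a tree.

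Let $s$ be small and positive on the edges of this tree and zero elsewhere, and let $t=0$. Every $\lambda$ is then zero. The indicators $1[W=1]$, $W\in\mathbf O$, and $1[S=\hat s]$, $S\in\mathbf S$, form a binary BN with additive conditional probabilities, in which the nodes outside the tree are isolated. The conditional table of the indicators of $X$ and $Y$ is proportional to a product of $2\times2$ matrices along the main path:

- A node with no parent in the tree contributes a positive diagonal matrix.
- An edge $W\to W'$ into a non-collider contributes a matrix with determinant $s_{WW'}$.
- A collider $W\to K\leftarrow W'$ contributes a matrix with entries $c+\mu(s_{WK}a+s_{W'K}b)$ for $a,b\in\{0,1\}$. Here $c$ is a constant and $\mu>0$ is the product of the $s$ along the directed path from $K$. The determinant is $-\mu^2s_{WK}s_{W'K}$.

The product is nonsingular, so the covariance is nonzero.

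There are finitely many triples $(X,Y,\mathbf C)$, and the zero set of a nonzero analytic function on a ball has measure zero. Hence there are positive $(s,t)$ arbitrarily close to 0 for which $P_{s,t}$ is faithful. ∎

**Proof of Corollary 1.** All members of $\mathbf M$ near $P^*$ are faithful. If a smooth model contains them, its tangent space at $P^*$ contains the tangent cone of $\mathbf M$. By Theorem 1 it then contains the tangent space of $\mathbf{FM}^+$. A submanifold of $\mathbf{FM}^+$ of full dimension is open in it. If it is also closed, it equals $\mathbf{FM}^+$, which is connected. ∎

**Proof of Corollary 2.** The argument is a local, likelihood version of the theorem of Motzkin (1935) on unique nearest points. We may assume that $\mathbf O=\mathbf V$, since the likelihood separates and the other variables can be given their kernels under $P^*$. For $U\in\mathbf{FM}^+$, let $d(U)$ be the minimum of $\mathrm{KL}(U\|P)$ over the closure $\overline{\mathbf M}$.

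Near $P^*$, the divergence is asymptotic to half the squared distance in the Fisher norm at $P^*$. By Theorem 1, there is $c>0$ such that every tangent vector $v$ of $\mathbf{FM}^+$ has a projection $v'$ onto one of the two linear spaces with $\|v'\|\ge c\|v\|$. The set $\Psi(\Lambda_0)\cup\Psi(\Lambda_1)\subseteq\mathbf M$ contains a point $P^*+v'+o(\|v\|)$. Hence there are $\rho\in(0,1)$ and an arbitrarily small closed coordinate ball $\mathbf B$ around $P^*$ in $\mathbf{FM}^+$ such that

$$
d(U)\le\rho\,\mathrm{KL}(U\|P^*)\qquad(U\in\mathbf B).
$$

Fix $\alpha\in(\rho,1)$. By the assumption on dimensions, we can choose $U_0\in\mathbf B\setminus\overline{\mathbf M}$ arbitrarily close to $P^*$. If it is close enough, the continuous function

$$
\Phi(U)=d(U)-\alpha\,\mathrm{KL}(U\|U_0)
$$

is negative on the boundary of $\mathbf B$. As $\Phi(U_0)>0$, it has an interior maximiser $U$ with $\Phi(U)>0$.

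Suppose that $U$ has a unique MLE $P$ in $\overline{\mathbf M}$. Then $P\in\mathbf{FM}^+$. By Danskin's theorem, $d$ is differentiable at $U$ and has the same derivative as $\mathrm{KL}(\cdot\|P)$. Stationarity of $\Phi$ says that

$$
h=\log(u/p)-\alpha\log(u/u_0)
$$

is uncorrelated under $U$ with every function in the log-linear space of $\mathbf{FM}^+$. Since $h$ belongs to that space, it is constant. Thus $p=u^{1-\alpha}u_0^\alpha/\kappa$, where $\kappa\le1$ by Hölder's inequality. This gives $\Phi(U)=\log\kappa\le0$, a contradiction. ∎

The remaining proofs share some notation. When $\mathcal G$ is not perfect under selection, fix $Z\in\mathbf V$ whose parent set $\mathbf I=\mathbf{PA}(Z)$ violates Definition 2. No $\mathbf{PA}(S)$ contains $\mathbf I$. Since $\mathbf I$ has no head, $\mathbf{FA}(X)$ contains $\mathbf I$ only if $X$ is a child of every member of $\mathbf I$. In particular, no member of $\mathbf{AN}(\mathbf I)$ has a family containing $\mathbf I$.

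Let $\mathbf A=\bigcup_S\mathbf{PA}(S)$, and define

$$
\chi(\mathbf i)=\prod_{X\in\mathbf I}\big(1[x=0]-1[x=1]\big),\qquad Dh=\sum_{\mathbf i\in\{0,1\}^{\mathbf I}}\chi(\mathbf i)\,h(\mathbf i,\mathbf 0),
$$

where the variables outside $\mathbf I$ are set to 0. Then $Dh=0$ whenever $h$ is a function of a set that does not contain $\mathbf I$.

**Proof of Lemma 1.**

*Forward direction:* Suppose that $\mathcal G$ is not perfect under selection. Let $P$ be uniform on the configurations with $\mathbf i\ne\mathbf 0$. Then $P\in\mathbf{FM}$, and every value of a set not containing $\mathbf I$ has positive probability.

If $P$ had the form (1), all the $\phi_S$ and all kernels of members of $\mathbf{AN}(\mathbf I)$ would therefore be positive. The first fact gives the population the same support as $P$. The second gives $\mathbf i=\mathbf 0$ positive probability in the population. This is a contradiction, so $P\notin\mathbf M$.

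*Reverse direction:* Take $P\in\mathbf{FM}$ and process $\mathbf V$ in reverse topological order. At $X$, write $\psi_X=q_Xh_X$, where $h_X=\sum_x\psi_X$ and $q_X$ is a kernel, chosen arbitrarily where $h_X=0$. The function $h_X$ depends only on $\mathbf{PA}(X)$. By Definition 2, it is a constant, or it can be absorbed into some $\phi_S$, or it can be absorbed into the factor of a head of $\mathbf{PA}(X)$, which has not yet been processed. At the end, $P$ has the form (1). ∎

**Proof of Theorem 2.** If $\mathcal G$ is perfect under selection, then $\mathbf M^+=\mathbf{FM}^+$ by Lemma 1, so conditions 2 and 3 hold for all state spaces. Condition 3 implies condition 4, because the likelihood of a sample with no empty cell vanishes on the boundary of the simplex. From now on, suppose that $\mathcal G$ is not perfect under selection.

*Varying state spaces.* Assume that $\mathbf O=\mathbf V$. Give the variables in $\mathbf I$ $n$ states and all others two. Let $\mathbf R$ be the set of common children of $\mathbf I$, and put $r=\sum_{X\in\mathbf R}2^{|\mathbf{PA}(X)\setminus\mathbf I|}$. Counting the parameters in (1) gives

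$$
\dim\mathbf M^+\le rn^{|\mathbf I|}+O(n^{|\mathbf I|-1}).
$$

The interactions of $\mathbf{HM}(\mathbf F)$ include $\mathbf I$ and, for each $X\in\mathbf R$, every set between $\mathbf I\cup\{X\}$ and $\mathbf{FA}(X)$. These $r+1$ sets are distinct, since a set has at most one head. Hence $\dim\mathbf{FM}^+\ge(r+1)(n-1)^{|\mathbf I|}$. For large $n$, Corollary 1 shows that $\mathbf M^+$ is not smooth.

*Fixed state spaces.* Suppose that no two selection nodes share a parent. Let $Z=Z_0\to\dots\to Z_m$, with $m\ge0$, be a shortest directed path from $Z$ to $\mathbf A$. Only its last node lies in $\mathbf A$, and none of its nodes lies in $\mathbf{AN}(\mathbf I)$.

Define $P_0$ as follows. The node $Z_m$ and the variables off the path are independent and uniform. Going backwards along the path, $Z_{l-1}$ is 0 with probability $2/3$ if $Z_l=0$, and with probability $1/3$ otherwise; its other states are equally likely. Then $P_0(Z_0\ne0\mid z_m)=c+3^{-m}1[z_m\ne0]$ for a constant $c$. So $g(z_0)=3^m(1[z_0\ne0]-c)$ has conditional mean $1[z_m\ne0]$ given $z_m$.

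For small $(a,b)$, put

$$
p_{a,b}=p_0\,\{1+\chi(\mathbf i)(a\,g(z_0)-b)\}.
$$

These distributions lie in $\mathbf{FM}^+$, and $P_{0,0}=P_0$ lies in $\mathbf M$. We claim that, for $(a,b)\ne(0,0)$,

$$
P_{a,b}\in\mathbf M\iff b\text{ lies strictly between }0\text{ and }a.\tag{4}
$$

Suppose that $b=\gamma a$ with $0<\gamma<1$. Choose a positive function $w(z_m)$ such that $p_1=p_0w$ is a distribution with $P_1(Z_m\ne0)=\gamma$. Under $P_1$ the path is still a Markov chain, and $g$ has mean $\gamma$. Therefore $p_{a,b}w$ is a product of kernels: $p_1(z_0)\{1+a\chi(\mathbf i)(g(z_0)-\gamma)\}$ for $Z_0$, $p_1(z_l\mid z_{l-1})$ for $Z_l$, and uniform kernels elsewhere. Selecting with the factor $1/w$ gives $P_{a,b}\in\mathbf M$.

Conversely, suppose that $P_{a,b}\in\mathbf M$. The population is then $p_{a,b}\prod_Sw_S(\mathbf{pa}(S))$ for some positive functions $w_S$. Sum out $Z_0,\dots,Z_{m-1}$, and then the other variables outside $\mathbf{AN}(\mathbf I)$. As the sets $\mathbf{PA}(S)$ are disjoint, the resulting margin has the form

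$$
\{1+\chi(\mathbf i)(a\gamma-b)\}\prod_Sw'_S.
$$

Here $w'_S$ is a positive function of $\mathbf{PA}(S)\cap\mathbf{AN}(\mathbf I)$, and $\gamma$ is a function of $\mathbf{AN}(\mathbf I)$. It is a weighted average of $1[z_m\neq0]$ with positive weights, so its values lie in $(0,1)$.

The same margin is a product of kernels whose families do not contain $\mathbf I$. Applying $D$ to its logarithm gives

$$
\sum_{\mathbf i\in\{0,1\}^{\mathbf I}}\chi(\mathbf i)\log\{1+\chi(\mathbf i)(a\gamma(\mathbf i,\mathbf 0)-b)\}=0.
$$

Each term has the sign of $a\gamma(\mathbf i,\mathbf 0)-b$. Unless $b$ is strictly between 0 and $a$, these signs are equal and nonzero, which is impossible. This proves (4).

By (4), $P_0$ is not an interior point of $\mathbf M^+$ in $\mathbf{FM}^+$, so condition 2 fails by Corollary 1. For small rational $a\ne0$, the distribution $P_{a,0}$ is positive and rational, and it lies in $\overline{\mathbf M}\setminus\mathbf M$. A sample with this empirical distribution has no MLE in $\mathbf M$, so conditions 3 and 4 fail. ∎

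**Proof of Theorem 3.** Suppose that condition 5 holds. Then $\mathbf M=\mathbf{FM}$ by Lemma 1, and $\mathbf{HM}(\mathbf F)$ is the BN model of a DAG over $\mathbf V$. Attaching $\mathbf O\setminus\mathbf V$ with their parents in $\mathcal G$ gives condition 1, and hence condition 2. A marginal model is a continuous image of a compact set of kernels, so 2 implies 3. Compactness shows that 3 implies 4.

To show that 4 implies 5, suppose that 5 fails. It suffices to find a rational distribution in $\overline{\mathbf M}\setminus\mathbf M$, and we may assume that $\mathbf O=\mathbf V$.

*Case 1: $\mathcal G$ is not perfect under selection.* Let $\mathbf R$ be the set of common children of $\mathbf I$. Let $Z_0\to\dots\to Z_m$ be a shortest directed path from $\mathbf R$ to $\mathbf A$. It meets $\mathbf R$ only at $Z_0$ and $\mathbf A$ only at $Z_m$, and it avoids $\mathbf I$. If $m>0$, then $\mathbf R\cap\mathbf A=\emptyset$. Put

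$$
\mathbf R_0=(\mathbf R\cap\mathbf A)\cup\{Z_0\},\qquad\mathbf Y=(\mathbf R\cap\mathbf A)\cup\{Z_m\}.
$$

Call $\mathbf i$ *even* if it has an even number of nonzero entries, and *odd* otherwise. For small $\varepsilon>0$, define kernels as follows.

- A variable in $\mathbf R_0$ is 0 if $\mathbf i$ is odd. If $\mathbf i$ is even, it takes each nonzero state with probability $\varepsilon$.
- A variable in $\mathbf R\setminus\mathbf R_0$ is always 0.
- For $l\ge1$, $Z_l$ is 0 if $Z_{l-1}=0$, and is uniform on its nonzero states otherwise.
- Every other variable is uniform.

For each $Y\in\mathbf Y$, include the factor $\varepsilon^{1[y=0]}$ in the function $\phi_S$ of one selection child of $Y$. This defines $P_\varepsilon\in\mathbf M$, whose support $\mathbf T$ does not depend on $\varepsilon$.

On $\mathbf T$, the sets $\mathbf R_0$ and $\mathbf Y$ have equally many nonzero entries. Every configuration in $\mathbf T$ therefore has weight $\varepsilon^{|\mathbf Y|}(c(\mathbf o)+O(\varepsilon))$, with $c(\mathbf o)$ positive and rational. So $P_\varepsilon$ tends to a rational distribution $P$ with support $\mathbf T$. All configurations $(\mathbf i,\mathbf 0)$ have the same positive probability under $P$, and hence $D\log p=0$.

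Suppose that $P$ has the form (1). Every value of each $\mathbf{PA}(S)$ occurs in $\mathbf T$, because $\mathbf{PA}(S)$ omits a variable of $\mathbf I$ with which $\mathbf i$ can be made even, and it meets $\mathbf R$ and the path only within $\mathbf Y$. All the $\phi_S$ are thus positive, and the population has support $\mathbf T$.

Now evaluate the kernels at $(\mathbf i,\mathbf 0)$. For odd $\mathbf i$, the support forces $q_X=1$ for every $X\in\mathbf R$. For even $\mathbf i$, it forces $q_{Z_0}<1$, while $q_X\le1$ for the other $X\in\mathbf R$. Only the families of $\mathbf R$ contain $\mathbf I$, so

$$
D\log p=\sum_{X\in\mathbf R}D\log q_X<0.
$$

This contradiction shows that $P\notin\mathbf M$.

*Case 2: $\mathcal G$ is perfect under selection and $\mathbf F$ is not decomposable.* Here $\mathbf M=\mathbf{HM}(\mathbf F)$, and we use limits of a classical kind (Moussouris, 1974; Geiger et al., 2006). We choose a set $\mathbf W$ and a function $E$ on $\{0,1\}^{\mathbf W}$ in one of two ways.

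If the graph of $\mathbf F$ has a chordless cycle $W_1,\dots,W_r$ with $r\ge4$, let $\mathbf W$ be its set of nodes and put

$$
E=1[w_r=w_1]+\sum_{l<r}1[w_l\ne w_{l+1}].
$$

The minimum of $E$ is 1, and the value 3 also occurs. Every value of an edge extends to a minimiser.

Otherwise, let $\mathbf W$ be a minimal complete set that lies in no member of $\mathbf F$, so that $|\mathbf W|\ge3$. Let $E$ be the indicator of two configurations at Hamming distance 3. They have opposite parity, so $E$ is a sum of functions of proper subsets of $\mathbf W$. Every value of a proper subset extends to a minimiser.

In both cases, fix the variables outside $\mathbf W$ at 0. The distribution proportional to $\varepsilon^E$ on $\{0,1\}^{\mathbf W}$ lies in $\mathbf{HM}(\mathbf F)$. It tends to the uniform distribution $P$ on the minimisers of $E$. A non-minimiser has probability zero under $P$, although its restriction to every member of $\mathbf F$ has positive probability. Hence $P\notin\mathbf{HM}(\mathbf F)$.

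*The last assertion.* Suppose that no two selection nodes share a parent, and that $\mathbf M^+=\mathbf N^+$ for a marginal model $\mathbf N$. Then $\mathbf M^+$ is closed in the open simplex. By Theorem 2, $\mathcal G$ is perfect under selection, so $\mathbf N^+=\mathbf{FM}^+$. Since $\mathbf N$ is compact and $\mathbf N^+$ is dense in it, taking margins over $\mathbf V$ shows that the closure of $\mathbf{HM}(\mathbf F)^+$ is a marginal model. We show by induction on $|\mathbf V|$ that this makes $\mathbf F$ decomposable.

In the DAG of that marginal model, choose $X\in\mathbf V$ with no other descendant in $\mathbf V$. Replacing the state $X=1$ by $X=0$ with probability $1/2$ preserves the model, since the replacement can be absorbed into the kernel of $X$.

Suppose that $X$ lies in two members $\mathbf F_1$ and $\mathbf F_2$ of $\mathbf F$. Let $a_l$ be the indicator that all of $\mathbf F_l\setminus\{X\}$ is 0, and apply the replacement to $p\propto2^{1[x=0](a_1+a_2)}$. The conditional log odds of $X=0$ against $X=1$ become $\log(2^{a_1+a_2+1}+1)$. In this function, the product $a_1a_2$ has coefficient $\log(27/25)\ne0$. The new distribution is positive and has a nonzero interaction on $\mathbf F_1\cup\mathbf F_2$, which lies in no member of $\mathbf F$. This is a contradiction.

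So $X$ lies in only one member. Summing it out gives the closure of $\mathbf{HM}(\mathbf F')^+$, where $\mathbf F'$ is obtained by deleting $X$ and discarding non-maximal members. This is again a marginal model. By induction $\mathbf F'$ is decomposable, and therefore so is $\mathbf F$. ∎

## References

Armen, A. P. and Evans, R. J. (2018). Towards characterising Bayesian network models under selection. arXiv:1811.05530.

Beeri, C., Fagin, R., Maier, D. and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM* 30.

Carey, R., Ansanelli, M. M., Wolfe, E. and Evans, R. J. (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* 37.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

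Evans, R. J. (2023). Latent-free equivalent mDAGs. *Algebraic Statistics* 14.

Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

Geiger, D., Heckerman, D., King, H. and Meek, C. (2001). Stratified exponential families: graphical models and model selection. *Annals of Statistics* 29.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics* 34.

Haughton, D. (1988). On the choice of a model to fit data from an exponential family. *Annals of Statistics* 16.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lauritzen, S. L. (1999). Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.

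Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*.

Motzkin, T. (1935). Sur quelques propriétés caractéristiques des ensembles convexes. *Rendiconti dell'Accademia Nazionale dei Lincei* 21.

Moussouris, J. (1974). Gibbs and Markov random systems with constraints. *Journal of Statistical Physics* 10.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P. and Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning* 59.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P. and Tirri, H. (2003). When discriminative learning of Bayesian network parameters is easy. *Proceedings of IJCAI*.
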